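# Convex Dynamic Programming with Additive Noise: the Signal-to-Noise Ratio Replaces the Dimension in the Exponent

Claude

*Autonomous unpublished manuscript*

We study convex multistage stochastic problems with Lipschitz losses, a bounded state set and stagewise independent data. The criterion is a nested risk measure such as the expectation or the average value at risk. At each stage the state receives an additive noise, for instance a Gaussian vector or one with independent coordinates of finite Fisher information. Let $\rho$ be the size of the state set in units of this noise. We give a randomized cut-based algorithm that approximates all cost-to-go functions and finds an $\varepsilon$-optimal policy in $\exp(O(\Lambda+\rho\Lambda^{3/2}))$ operations, where $\Lambda$ is logarithmic in the horizon, the dimension $n$, $1/\varepsilon$ and the other parameters. On a cube, with a fixed noise level per coordinate and polynomially bounded parameters, this is $\exp(O(\sqrt n\log^{3/2}n))$. For the average value at risk, every first-order algorithm needs $\exp(\Omega(\sqrt n))$ operations in this setting, and $\exp(\Omega(n))$ if only a two-point noise is present. For the expectation, we also show that terminal costs are forgotten within $O(1+\rho^2)$ stages, up to logarithms, without strict convexity.

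*Keywords:* Multistage stochastic programming, SDDP, risk measures, curse of dimensionality.

*Mathematics Subject Classification:* 90C15, 90C25, 90C39, 90C60.

## 1. Introduction

In a multistage stochastic problem, a decision maker alternately observes random data and moves a state, such as the water levels in a system of reservoirs. Two sizes make these problems hard: the horizon $T$ and the state dimension $n$. The usual guarantees for scenario tree methods are exponential in $T$. Those for methods that approximate cost-to-go functions, such as Stochastic Dual Dynamic Programming (SDDP) [15], are exponential in $n$.

Forcier and Leclère [9] unified the SDDP family as Trajectory Following Dynamic Programming, and showed that its complexity theory does not require finitely supported noise. Their work raises a further question: can a continuous distribution make the problem *easier*? We show that it can for convex problems, and in the risk-averse case we determine by how much.

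### 1.1. Problem setting

States lie in a set $X\subset\mathbb R^n$. The noise of stage $t\in[T]$ is a pair $(\boldsymbol\zeta_t,\boldsymbol\eta_t)$. The first component is added to the state, as inflows are added to reservoirs. The second has an arbitrary law on a Euclidean space. After observing $z=x_{t-1}+\zeta_t$ and $\eta_t$, one chooses $x_t\in X$ and pays $\ell_t(z,x_t,\eta_t)$.

**Assumption 1.** (Convex Lipschitz data) *The set $X$ is convex and compact, has diameter $D$, and contains $[0,1]^n$. Each $\ell_t$ is Borel, each $\ell_t(\cdot,\cdot,\eta)$ is convex and $L$-Lipschitz on $\mathbb R^{2n}$, and $\mathbb E[\ell_t(\boldsymbol\zeta_t,0,\boldsymbol\eta_t)^2]\le L^2D^2$.*

The inclusion $[0,1]^n\subset X$ is a choice of origin and units. It gives $n\le D^2$.

**Assumption 2.** (Independence and risk) *The $2T$ variables $\boldsymbol\zeta_t,\boldsymbol\eta_t$ are independent. The risk measure $\mathcal R$ is coherent and law invariant, and $|\mathcal R[\boldsymbol Z]-\mathcal R[\boldsymbol Z']|\le\kappa\,\mathbb E|\boldsymbol Z-\boldsymbol Z'|$ for all integrable $\boldsymbol Z,\boldsymbol Z'$.*

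Examples are the expectation ($\kappa=1$), the average value at risk
$$AV@R_\beta[\boldsymbol Z]=\max\{\mathbb E[\boldsymbol Y\boldsymbol Z]:\ 0\le \boldsymbol Y\le \kappa,\ \mathbb E\boldsymbol Y=1\},\qquad \kappa=1/(1-\beta),$$
and their mixtures.

For a continuous function $F$ on $X$, the Bellman operators are
$$\hat{\mathcal B}_t(F)(z,\eta)=\min_{y\in X}\ \ell_t(z,y,\eta)+F(y),\qquad \mathcal B_t(F)(x)=\mathcal R\big[\hat{\mathcal B}_t(F)(x+\boldsymbol\zeta_t,\boldsymbol\eta_t)\big].\tag{1}$$
They are nonexpansive for the uniform norm. If $F$ is convex, then $\hat{\mathcal B}_t(F)(\cdot,\eta)$ and $\mathcal B_t(F)$ are convex and $L$-Lipschitz on $\mathbb R^n$.

The *cost-to-go functions* are $V_T=0$ and $V_{t-1}=\mathcal B_t(V_t)$. The nested risk of a policy $(\pi_t)$ is defined by the same recursion, with $y=\pi_t(z,\eta)$ in place of the minimum. The policy is *$\varepsilon$-optimal* if its nested risk is at most $V_0+\varepsilon$ from every initial state in $X$.

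**Assumption 3.** (Signal-to-noise ratio $\rho$) *Each $\boldsymbol\zeta_t$ has a density $p_t$. For each $\theta\in(0,1]$ there is a density $q_{t,\theta}$ such that*
$$\int\frac{p_t(u-h)^2}{q_{t,\theta}(u)}\,du\le\exp(\theta^2\rho^2)\qquad\forall h\in\theta(X-X).\tag{2}$$

The next proposition, proved in Appendix A.1, gives the main examples.

**Proposition 1.1.** *Assumption 3 holds in the following cases.*

(i) *The noise is Gaussian with covariance $\Sigma\succ0$, and $\rho$ is the diameter of $\Sigma^{-1/2}X$. In particular $\rho=D/\sigma$ if $\Sigma=\sigma^2I$.*

(ii) *The set $X$ lies in a box with sides $a_j$, the coordinates of the noise are independent with absolutely continuous densities $f_j$, and $\rho^2=4\sum_ja_j^2\int f_j'^2/f_j<\infty$.*

Case (ii) covers lognormal laws and gamma laws of shape greater than 2. In both cases $\rho=O(\sqrt n)$ when the noise of each coordinate is a fixed fraction of its range.

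**Remark 1.2.** (Constraints) Consider a constrained model with convex extended-valued losses $\tilde\ell_t$. Suppose its stage value functions are $L$-Lipschitz in $z$ on their domains, and that these domains contain $X+\operatorname{supp}\boldsymbol\zeta_t$. The Lipschitz regularization
$$\ell_t(z,y,\eta)=\inf_{z'\in\mathbb R^n,\,y'\in X}\ \tilde\ell_t(z',y',\eta)+L|z-z'|+L|y-y'|$$
has the same cost-to-go functions on $X$, as one sees by minimizing first in $y$, then in $y'$, then in $z'$. This device is used in [18].

We count each of the following as one *operation*:

- a step of real arithmetic, including rounding and elementary functions;
- drawing a uniform number, a copy of $\boldsymbol\eta_t$, or a point with density $q_{t,\theta}$;
- evaluating $p_t$ or $q_{t,\theta}$;
- a *first-order call*, which returns the value and a subgradient of $\ell_t(\cdot,\cdot,\eta)$ at a point;
- a projection onto $X$, or a linear minimization over $X$;
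- computing a subgradient of $\mathcal R$ at a finite sample.

The non-random operations are assumed to be Borel maps.

### 1.2. Sharing samples between nearby states

The laws of $x+\boldsymbol\zeta_t$ for different $x$ are translates of one another. By (2), a pool of roughly $\exp(\theta^2\rho^2)$ points can supply samples for all translations in $\theta(X-X)$. With $\theta=1$, one pool serves every state. This is the random grid method [16], whose cost $\exp(\rho^2)$ is exponential in $n$ in the examples above.

We instead take $\theta\approx1/\rho$, for which sharing is cheap. A stored trajectory can then be displaced, at each stage, a fraction $\theta$ of the way towards any other trajectory. If these displacements accumulated, the two would nearly meet after about $\rho$ stages. A stored tree of that depth would then describe $V_t$ on all of $X$.

The obstacle is that optimal decisions can be expansive functions of the state, and can pull the trajectories apart again. We therefore measure progress by secant extrapolation of the cost-to-go function rather than by distance. Convexity ensures that minimization never undoes this progress.

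### 1.3. Review of known complexity results

Lan [11] and Zhang and Sun [18] obtained the first iteration bounds for SDDP. Forcier and Leclère [9] proved the bound $(2DL/\varepsilon)^n(T-1)^{n+1}$ for exact cuts and deterministic node selection, without finite support. They also discuss the average value at risk, with $n+1$ in place of $n$. Leclère [13] recently showed that random forward passes are polynomial in $T$ as well. All these bounds are exponential in $n$.

Nested sampling [10, 12] and a variant of SDDP for strongly convex problems [3] avoid this dependence, with bounds exponential in $T$. Zhang and Jaillet [17] reach a total error $O(T\epsilon)$ with $O(T\min\{e^{C/\epsilon^2},(C/\epsilon)^{2T}\})$ gradient calls. For a fixed total error, this too is exponential in $T$.

Transition densities are exploited by Rust's random grid [16] and by weighted meshes [4]. Their bounds involve density ratios, which for Gaussian noise grow exponentially with $\rho^2$. Bray [5] showed how restrictive it is to assume that these ratios stay small. For the class of Subsection 1.1, we know of no published bound that is subexponential in both $n$ and $T$.

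Two of our ingredients have precedents. Carmon et al. [6] reuse Gaussian samples inside a small ball in single-stage convex optimization. Spreading a displacement over many noise steps is the method of coupling by change of measure [2], also used for noisy nonexpansive iterations [1, 8]. Those arguments control distances under the dynamics, which we cannot do here. Coupling has also been used to prove turnpike theorems for controlled diffusions [7].

### 1.4. Contributions and structure of the paper

Our results are the following.

- Under Assumptions 1–3, we approximate every $V_t$ on all of $X$ and compute an $\varepsilon$-optimal policy, with high probability, in $\exp(O(\Lambda+\rho\Lambda^{3/2}))$ operations (Theorem 4.1). The dimension enters only through $\rho$ and the logarithmic term $\Lambda$.
- For $AV@R_{1/2}$ and Gaussian noise on a cube, every algorithm needs $\exp(\Omega(\min\{n,\rho\}))$ first-order calls (Theorem 4.2). Our exponent is thus optimal up to logarithms when $\rho\le n$. Without the additive noise, the lower bound is $\exp(\Omega(n))$.
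- For the expectation, the influence of a convex Lipschitz terminal cost falls below $\varepsilon$ after $O((1+\rho^2)\log^3(3LD/\varepsilon))$ stages (Theorem 5.1). A single decision can then be computed at a cost independent of $T$.

These are complexity results, and the constants are too large for direct use. They require noise in every direction of the state space. We do not claim that the exponent is optimal for the expectation.

Section 2 contains the convexity argument and Section 3 the algorithm. Section 4 proves the complexity bounds, and Section 5 treats the risk-neutral setting. Sampling estimates are deferred to the appendix.

### 1.5. Notation

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the uniform norm on $X$. The *slope* of an affine function is the norm of its gradient. The letter $c$ denotes absolute constants.

For a nonempty finite set $I$, $\mathcal R_I[z^i]$ is the risk of the uniform law on $(z^i)_{i\in I}$. It is monotone, sublinear and commutes with adding constants, so its subgradients are probability vectors.

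Dividing the losses and $\varepsilon$ by $L$, **we take $L=1$** in Sections 2 and 3, in the appendix, and in the proofs of Theorems 4.1 and 5.1.

## 2. Secant extrapolation

For a convex function $F$, a point $w$ called the *anchor*, and $\lambda\in(0,1]$, set
$$F^\lambda_w(x)=F(w)+\frac{F(w+\lambda(x-w))-F(w)}{\lambda}.$$
This function is convex in $x$, lies below $F$, and equals $F$ when $\lambda=1$. The next lemma shows that displacing the anchor increases $\lambda$, and that minimization preserves it.

**Lemma 2.1.** *Let $F$ be convex and continuous on $X$, let $w,x\in X$, and let $\lambda\in(0,1]$.*

(i) *If $F$ is 1-Lipschitz, then $F_w^\lambda(x)\ge F(x)-2D(1-\lambda)$.*

(ii) *Let $\theta\in[0,1]$, $w'=w+\theta(x-w)$ and $1-\lambda'=(1-\theta)(1-\lambda)$. Then $F^\lambda_{w'}(x)\ge F^{\lambda'}_w(x)$.*

(iii) *Let $\hat F=\hat{\mathcal B}_t(F)(\cdot,\eta)$, and let $y'\in X$ satisfy $\ell_t(z',y',\eta)+F(y')\le\hat F(z')+\gamma$. Then*
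$$\ell_t(z,y,\eta)+F^\lambda_{y'}(y)\ge\hat F^\lambda_{z'}(z)-\gamma/\lambda\qquad\forall z\in\mathbb R^n,\ y\in X.$$

**Proof.** Let $\phi(r)=F(w+r(x-w))$.

(i) We have $F_w^\lambda(x)=\phi(\lambda)+(1-\lambda)\frac{\phi(\lambda)-\phi(0)}\lambda$, and $\phi$ is $D$-Lipschitz.

(ii) The case $\theta=1$ is trivial. Otherwise, the two sides are the values at $1$ of the secants of $\phi$ over $[\theta,\lambda']$ and over $[0,\lambda']$. These lines meet at $\lambda'\le1$, and by convexity the first increases at least as fast as the second.

(iii) Let $G(z,y)=\ell_t(z,y,\eta)+F(y)$. The loss lies above its own extrapolation from $(z',y')$. Hence the left-hand side is at least
$$\tfrac1\lambda G\big(z'+\lambda(z-z'),\,y'+\lambda(y-y')\big)-\tfrac{1-\lambda}\lambda G(z',y')\ \ge\ \tfrac1\lambda\hat F(z'+\lambda(z-z'))-\tfrac{1-\lambda}\lambda\big(\hat F(z')+\gamma\big).\qquad\square$$

## 3. Anchored dynamic programming

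Assumptions 1–3 hold throughout this section. We fix a failure probability $\alpha$, an accuracy $\delta\in(0,1]$, a displacement $\theta\in(0,1]$, a block length $k$, and a smoothing parameter $s\in(0,1/2]$. The last four are chosen in Section 4.

**Definition 3.1.** (Cut oracle) A *cut oracle* $\mathsf O$ is a Borel map assigning to each $y\in X$ an affine function $\mathsf O[y]$ of slope at most 3. It is *$\gamma$-accurate for $F$* if, for all $y\in X$,
$$\mathsf O[y]\le F+\gamma\ \text{ on }X,\qquad \mathsf O[y](y)\ge F(y)-\gamma.$$

### 3.1. Computing cuts

**Stage problems.** The routine $\mathrm{Solve}_t(z,\eta,\mathsf O)$ runs $m=\lceil16D^2/\delta^2\rceil$ projected subgradient steps from $y_1=0$. At step $j$, let $\varphi_j(z',y)$ be the sum of $\mathsf O[y_j](y)$ and a tangent of $\ell_t(\cdot,\cdot,\eta)$ at $(z,y_j)$. Let $y_{j+1}$ be the projection of $y_j-\frac\delta{16}\nabla_y\varphi_j$ onto $X$. The routine returns
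$$\bar y=\frac1m\sum_{j=1}^m y_j,\qquad \hat f(z')=\min_{y\in X}\frac1m\sum_{j=1}^m\varphi_j(z',y).$$
The function $\hat f$ is affine, with slope at most 1.

**Lemma 3.2.** (i) *If $\mathsf O[y]\le F+\gamma$ on $X$ for all $y$, then $\hat f\le\hat{\mathcal B}_t(F)(\cdot,\eta)+\gamma$ on $\mathbb R^n$.*

(ii) *If $U$ is convex and $\mathsf O[y](y)\ge U(y)$ for all $y$, then $\hat f(z)\ge\ell_t(z,\bar y,\eta)+U(\bar y)-\delta$.*

**Proof.** Part (i) follows from $\varphi_j\le\ell_t+F+\gamma$. For (ii), put $g_j=\nabla_y\varphi_j$, so that $|g_j|\le4$. For every $y\in X$,
$$|y_{j+1}-y|^2\le|y_j-y|^2-\tfrac\delta8\langle g_j,y_j-y\rangle+\tfrac{\delta^2}{16}.$$
Summing gives $\frac1m\sum_j\langle g_j,y_j-y\rangle\le\frac{8D^2}{\delta m}+\frac\delta2\le\delta$. Thus
$$\hat f(z)\ge\frac1m\sum_j\big(\ell_t(z,y_j,\eta)+U(y_j)\big)-\delta,$$
and Jensen's inequality concludes. $\square$

**Sample pools.** For $x\in X$, let $x^\circ$ be obtained by rounding each coordinate down to a multiple of $\delta/(10n)$ and projecting onto $X$. Then $|x^\circ-x|\le\delta/10$, and $x^\circ$ takes at most $M=(40nD/\delta)^n$ values. Set
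$$K=100\kappa D/\delta,\qquad W=K^2\exp(\theta^2\rho^2),\qquad N=\big\lceil2WK^4\ln(6TM^3/\alpha)\big\rceil.\tag{3}$$

The *pool* of stage $t$ consists of $N$ independent triples $(u^i,\eta^i,r^i)$. Their components are independent, with respective laws $q_{t,\theta}$, that of $\boldsymbol\eta_t$, and the uniform law on $[0,1]$. For an anchor $w$ and a query $x$ in $X$, let $h=\theta(x^\circ-w^\circ)$ and define
$$I(w,x)=\big\{i:\ r^iWq_{t,\theta}(u^i)\le p_t(u^i-h),\ \ |\ell_t(u^i-h,0,\eta^i)|\le KD\big\},\qquad\zeta^i=u^i-\theta(x-w).$$
The essential property of these samples is
$$w'+\zeta^i=w+u^i,\qquad\text{where }w'=w+\theta(x-w).\tag{4}$$
Whatever the query, the displaced anchor $w'$ leads to the same $N$ points $w+u^i$.

**Lemma 3.3.** *Let $F$ be a fixed convex 2-Lipschitz function on $X$. With probability at least $1-\alpha/(2T)$, for all $w,x,a\in X$ the set $I=I(w,x)$ is nonempty and*
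$$\Big|\mathcal R_I\big[\hat{\mathcal B}_t(F)(a+\zeta^i,\eta^i)\big]-\mathcal B_t(F)(a)\Big|\le\delta.\tag{5}$$

The proof is in Appendix A.2.

**Aggregation.** Given affine functions $\hat f^i$ of slope at most 1, for $i\in I=I(w,x)$, let
$$g(a)=\mathcal R_I\big[\hat f^i(a+\zeta^i)\big].\tag{6}$$
Their *aggregate* is the tangent $\sum_i\omega_i\hat f^i(\cdot+\zeta^i)$ of this convex function at $x$, where $\omega$ is a subgradient of $\mathcal R_I$ at $(\hat f^i(x+\zeta^i))_i$. It lies below $g$, equals $g(x)$ at $x$, and has slope at most 1. If $I$ is empty, we return zero.

### 3.2. Anchored cuts on a block of stages

Consider the stages $t-k+1,\dots,t$, and call stage $t-j+1$ *level $j$*. At each level, the pool and $\mathrm{Solve}$ refer to the corresponding stage.

Let $F_0$ be convex and 2-Lipschitz on $X$, with a $\delta$-accurate cut oracle $\mathsf C$. Put
$$\hat F_j=\hat{\mathcal B}_{t-j+1}(F_{j-1}),\qquad F_j=\mathcal B_{t-j+1}(F_{j-1}).$$
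In this subsection we assume that the block is *well sampled*, meaning that (5) holds at each level $j$ with $F=F_{j-1}$. The arguments are then deterministic.

**Plain oracles.** Set $\mathsf P_0=\mathsf C$. For $j\ge1$, let $\mathsf P_j[x]$ be the aggregate, with $w=x$, of the cuts returned by $\mathrm{Solve}(x+u^i,\eta^i,\mathsf P_{j-1})$. By Lemma 3.2 and (5), each level adds at most $2\delta$ to the error. Hence
$$\mathsf P_j\text{ is }(2j+1)\delta\text{-accurate for }F_j.\tag{7}$$

**Forward phase.** Take the complete $N$-ary tree with root $\emptyset$ at level $k$ and leaves at level 0. Set $w_\emptyset=0$. For a node $v$ of level $j\ge1$ and each $i\in[N]$, compute
$$(w_{vi},\hat f_{vi})=\mathrm{Solve}(w_v+u^i,\eta^i,\mathsf P_{j-1}).$$
We store all the states, and the cuts at the leaves. Write $\gamma=2k\delta$ and $z'=w_v+u^i$. Lemma 3.2 and (7) give
$$\hat f_{vi}\le\hat F_j(\cdot,\eta^i)+\gamma,\qquad \hat f_{vi}(z')\ge\hat F_j(z',\eta^i)-\gamma,\tag{8}$$
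$$\ell_{t-j+1}(z',w_{vi},\eta^i)+F_{j-1}(w_{vi})\le\hat F_j(z',\eta^i)+2\gamma.\tag{9}$$

**Anchored oracles.** For a node $v$ of level $j\ge1$ and a query $x$, let $\mathsf A_v[x]$ be the aggregate, with anchor $w=w_v$, of the following cuts $\hat f^i$:

- if $j=1$, the stored cut $\hat f_{vi}$;
- if $j\ge2$, the cut returned by $\mathrm{Solve}(x+\zeta^i,\eta^i,\mathsf A_{vi})$.

These oracles never call $\mathsf C$. Nevertheless, the tree grown from the single state 0 determines $F_k$ everywhere.

**Proposition 3.4.** *If the block is well sampled and $D(1-\theta)^k\le\delta$, then $\mathsf A_\emptyset$ is $\Delta$-accurate for $F_k$, where $\Delta=10k^2\delta/\theta$.*

**Proof.** Let $\lambda_j=1-(1-\theta)^j$, so that $\lambda_j\ge\theta$ for $j\ge1$. We prove that, for every node $v$ of level $j\ge1$ and every $x\in X$,
$$\mathsf A_v[x]\le F_j+\gamma+j\delta\quad\text{on }X,\tag{10a}$$
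$$\mathsf A_v[x](x)\ge(F_j)^{\lambda_j}_{w_v}(x)-4j\gamma/\theta.\tag{10b}$$
Write $w=w_v$ and $w'=w+\theta(x-w)$, and let $g$ be as in (6). Inequality (10a) follows by induction from (8), Lemma 3.2(i) and (5). The same argument gives $g\le F_j+\gamma+j\delta$ on $X$.

We prove (10b) by induction. For $j=1$, relations (4), (8) and (5) give $g(w')\ge F_1(w')-\gamma-\delta$. Since $g$ is convex and $\delta\le\gamma/2$,
$$g(x)\ge\tfrac1\theta g(w')-\tfrac{1-\theta}\theta g(w)\ge(F_1)^\theta_w(x)-3\gamma/\theta.$$

Now let $j\ge2$, and put $\lambda=\lambda_{j-1}$ and $E=4(j-1)\gamma/\theta$. Fix $i\in I(w,x)$. By the induction hypothesis, Lemma 3.2(ii) applies to $\mathsf A_{vi}$ with the convex function $U=(F_{j-1})^\lambda_{w_{vi}}-E$. Thus, for some $\bar y\in X$,
$$\hat f^i(x+\zeta^i)\ge\ell_{t-j+1}(x+\zeta^i,\bar y,\eta^i)+(F_{j-1})^\lambda_{w_{vi}}(\bar y)-E-\delta.$$
By (4) and (9), the stored state $w_{vi}$ is a $2\gamma$-optimal decision at $w'+\zeta^i$. Put $x'=w'+\lambda(x-w')$ and $E'=E+\delta+2\gamma/\lambda$. Lemma 2.1(iii) gives, after rearranging,
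$$\hat F_j(x'+\zeta^i,\eta^i)\le\lambda\big(\hat f^i(x+\zeta^i)+E'\big)+(1-\lambda)\hat F_j(w'+\zeta^i,\eta^i).$$
Apply the monotone convex function $\mathcal R_I$, and use (5) at $a=x'$ and at $a=w'$:
$$F_j(x')-\delta\le\lambda\big(g(x)+E'\big)+(1-\lambda)\big(F_j(w')+\delta\big).$$
Using Lemma 2.1(ii), we obtain
$$g(x)\ge(F_j)^\lambda_{w'}(x)-E'-\frac{2\delta}\lambda\ge(F_j)^{\lambda_j}_w(x)-E-\frac{2\gamma+3\delta}\theta.$$
This proves (10b), because $2\gamma+3\delta\le4\gamma$.

At the root, the error in (10a) is $3k\delta\le\Delta$. By (10b) and Lemma 2.1(i), the error at the query point is at most $2\delta+8k^2\delta/\theta\le\Delta$. $\square$

### 3.3. Restoring convexity

Proposition 3.4 turns an input error $\delta$ into a larger output error $\Delta$. Chaining blocks directly would therefore make the error grow geometrically. To prevent this, we replace each output by a nearby function that is exactly convex, and whose cuts can be estimated to any accuracy.

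Let $\boldsymbol b\in[0,1]^n$ have independent coordinates with density $\psi(r)=140r^3(1-r)^3$, which is the density of the median of seven uniform numbers. For a bounded Borel function $U$ on $X$, define
$$\mathcal SU(x)=\mathbb E\big[U((1-s)x+s\boldsymbol b)\big]+\frac s{2D}|x|^2,\qquad x\in X.$$
The map $\mathcal S$ is nonexpansive for $\|\cdot\|_\infty$ and preserves convexity. If $H$ is 1-Lipschitz, then $\|\mathcal SH-H\|_\infty\le2sD$.

**Lemma 3.5.** *Suppose that $\|U-H\|_\infty\le s^3/(40nD)$ for some convex 1-Lipschitz function $H$. Then $\mathcal SU$ is convex and 2-Lipschitz on $X$. A sample drawn once yields, with probability at least $1-\alpha/(2T)$, a $\delta$-accurate cut oracle for $\mathcal SU$. Each call uses a number of operations and of evaluations of $U$ that is polynomial in $D/(s\delta)$ and $\ln(2T/\alpha)$.*

The proof is in Appendix A.3.

### 3.4. Algorithm

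We process blocks backward in time. Their endpoints $T,T-k,T-2k,\dots$ are called *checkpoints*.

**Algorithm 1: Anchored dynamic programming**

1. Set $t=T$ and $F^T=0$. Let $\mathsf C^T$ return the zero cut.
2. Draw the pools of the stages $\max\{t-k,0\}+1,\dots,t$. With $\mathsf C=\mathsf C^t$, they define plain oracles $\mathsf P^t_j$ for $0\le j\le\min\{k,t\}$.
3. If $t\le k$, stop.
4. Run the forward phase of the block, and define $U^{t-k}(x)=\mathsf A_\emptyset[x](x)$.
5. Let $F^{t-k}=\mathcal SU^{t-k}$. Draw the sample of Lemma 3.5, which defines its oracle $\mathsf C^{t-k}$.
6. Replace $t$ by $t-k$ and return to step 2.

The functions $U^t$ and $F^t$ are never tabulated. They are accessed only through the procedures above.

For $0\le\tau\le T$, the output oracle is $\mathsf O_\tau=\mathsf P^t_{t-\tau}$, where $t$ is the smallest visited checkpoint with $t\ge\tau$. For $\tau\ge1$, the output decision $\pi_\tau(z,\eta)$ is the one returned by $\mathrm{Solve}_\tau(z,\eta,\mathsf O_\tau)$.

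## 4. Complexity results

### 4.1. Upper bound

**Theorem 4.1.** *Let Assumptions 1–3 hold, and let $0<\varepsilon\le LD$ and $0<\alpha<1$. Define*
$$\Lambda=\ln\frac{3\,T\kappa(1+\rho)LD^2}{\varepsilon\alpha}.$$
*With suitable parameters, Algorithm 1 uses at most*
$$\exp\big(c(\Lambda+\rho\Lambda^{3/2})\big)\tag{11}$$
*operations, and so does each later call to $\mathsf O_t$ or $\pi_t$. With probability at least $1-\alpha$, both of the following hold:*

(i) *$|\mathsf O_t[x](x)-V_t(x)|\le\varepsilon$ for all $t$ and all $x\in X$;*

(ii) *for all $t,z,\eta$, the decision $\pi_t(z,\eta)$ minimizes $\ell_t(z,\cdot,\eta)+V_t$ over $X$ within $\varepsilon/T$. In particular, the policy is $\varepsilon$-optimal.*

**Proof.** *Parameters.* Take $L=1$. Then $\Lambda\ge1$, and each of $T$, $D$, $\sqrt n$, $\kappa$, $1+\rho$, $D/\varepsilon$ and $1/\alpha$ is at most $e^\Lambda$. Set
$$s=\frac\varepsilon{7T^2D},\qquad\theta=\min\Big\{1,\frac{\sqrt\Lambda}\rho\Big\},\qquad\delta=e^{-c_0\Lambda}.$$
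Take $k=1$ if $\theta=1$, and $k=\lceil\theta^{-1}\ln(D/\delta)\rceil\le(c_0+2)\rho\sqrt\Lambda$ otherwise. In both cases $D(1-\theta)^k\le\delta$.

We have $k^2/\theta\le(c_0+2)^2e^{4\Lambda}$ and $TnD/s^3\le e^{c\Lambda}$, where $c$ does not depend on $c_0$. A large enough absolute constant $c_0$ therefore ensures that
$$T\Delta\le\frac{s^3}{40nD}.\tag{12}$$

*Errors.* Write $\mathcal T_t=\mathcal B_{t-k+1}\circ\dots\circ\mathcal B_t$, and define deterministic comparison functions by
$$G^T=0,\qquad H^{t-k}=\mathcal T_tG^t,\qquad G^{t-k}=\mathcal SH^{t-k}.$$
Each $H^t$ is convex and 1-Lipschitz. By nonexpansiveness, $\|G^t-V_t\|_\infty\le2(T-t)sD$.

We claim that, unless a sampling event fails, at every checkpoint:

- $F^t$ is convex and 2-Lipschitz;
- $\mathsf C^t$ is $\delta$-accurate for $F^t$;
- $\|F^t-G^t\|_\infty\le(T-t)\Delta$.

This holds at $T$. Suppose it holds at $t$, and condition on all previous draws. The functions $F_j$ of the next block are exact Bellman images of $F^t$, so they do not depend on the new pools. Lemma 3.3 thus applies at every level.

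If the block is well sampled and $t>k$, Proposition 3.4 gives
$$\|U^{t-k}-H^{t-k}\|_\infty\le\Delta+\|\mathcal T_tF^t-\mathcal T_tG^t\|_\infty\le(T-t+1)\Delta.$$
By (12), Lemma 3.5 applies. Together with the nonexpansiveness of $\mathcal S$, it proves the claim at $t-k$. There are $T$ pools and at most $T$ smoothing samples, so the total failure probability is at most $\alpha$.

By (7) and the claim, the accuracy of $\mathsf O_\tau$ for $V_\tau$ is at most
$$(2k+1)\delta+(T-1)(\Delta+2sD)\le3TsD\le\varepsilon.$$
This proves (i). By Lemma 3.2, each decision is optimal within $6TsD+\delta\le7TsD=\varepsilon/T$. Since $\mathcal R$ is monotone and commutes with adding constants, these errors add over the stages. This proves (ii).

*Cost.* Since $\theta^2\rho^2\le\Lambda$, the numbers $N$ and $m$ and the sample size in Lemma 3.5 are all $e^{O(\Lambda)}$. A call to $\mathsf A_\emptyset$ is a recursion of depth $k$ with at most $Nm$ subcalls per call. It stays inside its block, so it costs $e^{O(k\Lambda)}$, whatever the number of later blocks. The same bound then holds for a call to $\mathsf C^t$.

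A forward phase, a call to $\mathsf O_\tau$, and a decision each use $e^{O(k\Lambda)}$ operations and calls to a single $\mathsf C^t$. There are at most $T\le e^\Lambda$ blocks, and $k=O(1+\rho\sqrt\Lambda)$. This gives (11). $\square$

### 4.2. Lower bound

We now show that the factor $\rho$ in (11) is necessary. The proof uses the risk measure as an adversary, which writes a hidden word into the state one sign per stage.

**Theorem 4.2.** *Let $X=[-1,1]^n$ and $\mathcal R=AV@R_{1/2}$. Let $\boldsymbol\eta_t$ be uniform on $\{-1,1\}$ and $\boldsymbol\zeta_t\sim\mathcal N(0,\sigma^2I)$, with $\sigma\ge0$. Put $\rho=2\sqrt n/\sigma\in(0,\infty]$ and $d=\lfloor\min\{n,\rho/500\}\rfloor$, and assume $d\ge17$.*

*Consider a randomized algorithm that accesses the losses through first-order calls. Suppose that it estimates $V_0(0)$ within 1, with probability at least $2/3$, on every problem satisfying Assumption 1 with $T=d+1$ and $L=\sqrt{2n}$. Then it makes at least $\frac13e^{d/8}$ calls in the worst case.*

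**Proof.** Choose $d$ disjoint groups of $m=\lfloor n/d\rfloor$ coordinates, and let $\bar z\in\mathbb R^d$ be the vector of group averages of $z$. Then $\bar{\boldsymbol\zeta}_t\sim\mathcal N(0,\frac{\sigma^2}mI)$. Since $m\ge n/(2d)$, the number $\nu=\sigma\sqrt{d/m}$ is at most $\sqrt8\,d/\rho\le1/160$.

Let $e_t$ be the $t$-th basis vector of $\mathbb R^d$. For $t\le d$, all our problems have the loss
$$\ell_t(z,y,\eta)=\big\|\bar y-\bar z-\tfrac\eta2e_t\big\|_1.$$
The last loss is
$$\ell^0_T=\tfrac12\sqrt d\,|\bar z|\qquad\text{or}\qquad\ell^\omega_T=\max\{\ell_T^0,\langle\omega,\bar z\rangle\},\quad\omega\in\{-1,1\}^d.$$
Assumption 1 holds, since $\|\bar z\|_1\le\sqrt d\,|\bar z|\le\sqrt n\,|z|$ and $\mathbb E|\bar{\boldsymbol\zeta}_t|^2=\nu^2$.

*Problem $\omega$ has value at least $d/2$.* We show that $V_t(x)\ge\langle\omega,\bar x\rangle+(d-t)/2$ for $t\le d$. For $t=d$ this follows from $\mathcal R\ge\mathbb E$. If it holds at $t$, then
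$$\hat{\mathcal B}_t(V_t)(z,\eta)\ge\langle\omega,\bar z\rangle+\tfrac12\omega_t\eta+\tfrac12(d-t).$$
Since $\mathcal R[\,\cdot\,]\ge\mathbb E[\,\cdot\mid\boldsymbol\eta_t=\omega_t]$, it holds at $t-1$.

*Problem 0 has value at most $3d/8$.* Let $a\in\mathbb R^d$ with $|a|\le\frac32\sqrt d$. Subadditivity and the inequality $\mathcal R[\boldsymbol Z]\le2\mathbb E[\boldsymbol Z_+]$ give
$$\mathcal R\big[|a+\bar{\boldsymbol\zeta}_t|^2\big]\le|a|^2+3\nu+2\nu^2\le|a|^2+\tfrac1{32}.\tag{13}$$
Let $B_t=\{-\frac12,\frac12\}^t\times\{0\}^{d-t}$. We show that
$$V_t(x)\le|\bar x-b|^2+\frac{5d}{16}+\frac{d+1-t}{32}\qquad\forall x\in X,\ b\in B_t.\tag{14}$$
For $t=d$, this follows from (13) and
$$\ell_T^0\le\tfrac d4+\tfrac12\sqrt d\,|\bar z-b|\le\tfrac{5d}{16}+|\bar z-b|^2.$$

Assume (14) at $t$, and let $b\in B_{t-1}$. Put $b'=b+\frac\eta2e_t\in B_t$ and $r=\bar z+\frac\eta2e_t$. Choose $y\in X$ such that $\bar y$ is the projection of $r$ onto $[-1,1]^d$. Since $|b'_j|\le\frac12$, one checks coordinate by coordinate that
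$$\|\bar y-r\|_1+|\bar y-b'|^2\le|r-b'|^2=|\bar z-b|^2.$$
With (13), this gives (14) at $t-1$. Hence $V_0(0)\le\frac{5d}{16}+\frac{d+1}{32}\le\frac{3d}8$.

*The problems are hard to distinguish.* Where $\ell_T^\omega=\ell_T^0$, any subgradient of $\ell^0_T$ is also one of $\ell_T^\omega$. At such points, let the first-order calls answer as in problem 0. For fixed $z$ and uniform $\omega$, Hoeffding's inequality gives
$$\mathbb P\big(\langle\omega,\bar z\rangle>\tfrac12\sqrt d\,|\bar z|\big)\le e^{-d/8}.$$
Run an algorithm making at most $Q$ calls on problems 0 and $\omega$, with the same internal randomness. The runs differ with probability at most $Qe^{-d/8}$. The two values differ by at least $d/8>2$, so correctness requires $Qe^{-d/8}\ge1/3$. $\square$

**Corollary 4.3.** *Consider the problems on $[-1,1]^n$ satisfying Assumptions 1 and 2, with $\mathcal R=AV@R_{1/2}$, $\boldsymbol\zeta_t\sim\mathcal N(0,\sigma^2I)$, and $T,L,1/\varepsilon\le n^a$ for a fixed $a\ge2$. For fixed $\sigma>0$, the worst-case number of operations needed to estimate the value within $\varepsilon$, with probability $2/3$, lies between*
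$$\exp\big(\Omega(\sqrt n)\big)\qquad\text{and}\qquad\exp\big(O(\sqrt n\log^{3/2}n)\big).$$
*For $\sigma=0$ it is at least $\exp(\Omega(n))$, even with two realizations per stage.*

**Remark 4.4.** (SDDP does not attain this bound) Take $\mathcal R=\mathbb E$, $X=[-1,1]^n$, $T=2$ and $\sigma=1/2$. Let $\boldsymbol\eta_1$ be uniform on $\{-1,1\}^n$, with $\ell_1=|y-\eta|$ and $\ell_2=|z|$. The value is $\mathbb E[V_1(\boldsymbol\eta_1)]\ge\sqrt n$.

Any $Q$ Benders cuts $f_j\le V_1$ have slopes at most 1. The lower bound they give is therefore at most
$$\mathbb E\max_jf_j(\boldsymbol\eta_1)\le V_1(0)+\sqrt{2\ln Q}\le\tfrac12\sqrt n+\sqrt{2\ln Q}.$$
Even an error of $\sqrt n/4$ requires $Q\ge e^{n/32}$. Algorithm 1 avoids this obstruction by assembling each cut when it is requested.

## 5. Removing the horizon in the risk-neutral setting

For the expectation, Lemma 2.1 also bounds how far ahead a decision needs to look. We write $\operatorname{osc}F=\max_XF-\min_XF$.

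**Theorem 5.1.** *Let Assumptions 1–3 hold with $\mathcal R=\mathbb E$, and let $0<\varepsilon\le LD$. Let $\mathcal T$ be the composition of $H$ consecutive Bellman operators, where*
$$H\ge c\,(1+\rho^2)\ln^3(3LD/\varepsilon).$$
*Then $\operatorname{osc}(\mathcal TF-\mathcal TG)\le\varepsilon$ for all convex $L$-Lipschitz functions $F,G$ on $X$.*

**Proof.** Take $L=1$, number the stages $1,\dots,H$, and increase $\rho$ to 1 if it is smaller.

*Reduction to a coupling.* Let $\mu=\varepsilon/(4D^2)$. Adding $\mu|\cdot|^2$ to both $F$ and $G$ changes the oscillation by at most $\varepsilon/2$. For $r\in[0,1]$, put
$$W_H=G+r(F-G)+\mu|\cdot|^2,\qquad W_{t-1}=\mathcal B_t(W_t),$$
and let $(\pi_t)$ be a Borel optimal policy for these functions.

As an infimum over policies of affine functions, $r\mapsto W_0(x)$ is concave and Lipschitz. For almost every $r$, its derivative is $\mathbb E[(F-G)(\boldsymbol x_H)]$, where $(\boldsymbol x_t)$ follows $(\pi_t)$ from $x$. Since $F-G$ is 2-Lipschitz, it suffices to show, for each $r$, that optimal trajectories from any two states can be coupled so that
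$$\mathbb E|\boldsymbol x_H-\boldsymbol w_H|\le\varepsilon/4.\tag{15}$$

*One step.* Set $d_t^\lambda(x,w)=W_t(x)-(W_t)_w^\lambda(x)\ge0$. For $\theta\in[0,1]$, let
$$\boldsymbol x^+=\pi_t(x+\boldsymbol\zeta_t,\boldsymbol\eta_t),\qquad\boldsymbol w^+=\pi_t(w'+\boldsymbol\zeta_t,\boldsymbol\eta_t),\qquad w'=w+\theta(x-w).$$
Apply Lemma 2.1(iii) with $\gamma=0$, use the optimality of $\boldsymbol x^+$, and take expectations. With Lemma 2.1(ii), this gives
$$\mathbb E\,d_t^\lambda(\boldsymbol x^+,\boldsymbol w^+)\le d^\lambda_{t-1}(x,w')\le d_{t-1}^{\lambda'}(x,w),\qquad1-\lambda'=(1-\theta)(1-\lambda).\tag{16}$$

*One window.* Run this displaced dynamics for $k$ stages with $\theta=1/(4\rho\sqrt k)$. By (16) and Lemma 2.1(i), the expectation of $d^{1/2}$ at the end of the window is at most
$$\tau:=D\exp\big(-\sqrt k/(4\rho)\big).$$

The second trajectory has been driven by the noises $(\boldsymbol\zeta_t+h_t,\boldsymbol\eta_t)$, where $h_t\in\theta(X-X)$ is a function of the previous noises. The standard inequality $\int(\sqrt f-\sqrt q)^2\le\ln\int f^2/q$ for densities, together with (2), gives
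$$\big\|\sqrt{p_t(\cdot-h_t)}-\sqrt{p_t}\big\|_{L^2}\le2\theta\rho.$$
Each conditional Hellinger affinity is thus at least $1-2\theta^2\rho^2$. Integrating backward through the window, the affinity between the displaced and the true noise sequences is at least $1-2k\theta^2\rho^2=7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$.

We can therefore drive $(\boldsymbol w_t)$ by noises that have the true law, and that agree with the displaced noises on the whole window with probability at least $1/2$. Call this agreement a *success*.

*Repetition.* Attempt $J$ consecutive windows, where $Jk\le H$. After the first success, or after the last window, use identical noises for the two trajectories, so that (16) applies with $\theta=0$. Let $S$ be the event that some window succeeds. Then $\mathbb P(S^c)\le2^{-J}$. The expected number of attempts is at most 2, so
$$\mathbb E\big[d_H^{1/2}(\boldsymbol x_H,\boldsymbol w_H)\mathbf 1_S\big]\le2\tau.$$
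The quadratic term in $W_H$ gives $d_H^{1/2}(x,w)\ge\frac\mu2|x-w|^2$. Hence
$$\mathbb E|\boldsymbol x_H-\boldsymbol w_H|\le2^{-J}D+\sqrt{4\tau/\mu}.$$
Taking $J=\lceil\log_2(8D/\varepsilon)\rceil$ and $k=\lceil16\rho^2\ln^2(1024D^3/\varepsilon^3)\rceil$ proves (15). $\square$

In particular, discarding all stages beyond $t+H$ changes $V_t$ by a function of oscillation at most $\varepsilon$. Theorem 4.1, applied to the stages $t,\dots,t+H$, then gives a $2\varepsilon$-optimal decision at stage $t$ with probability at least $1-\alpha$. Its cost is (11) with $T$ replaced by $H+1$, whatever the true horizon.

## A. Probabilistic lemmas

### A.1. Proof of Proposition 1.1

(i) Take $q_{t,\theta}=p_t$. The integral in (2) equals $\exp(h^\top\Sigma^{-1}h)$.

(ii) Consider one coordinate, with density $f$, and let $r=\theta a_j$. Put $q(u)=\frac1{2r}\int_{-r}^rf(u-v)\,dv$. For $|h|\le r$, the Cauchy–Schwarz inequality gives
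$$|f(u-h)-q(u)|^2\le\Big(\int_{-r}^r|f'(u-v)|\,dv\Big)^2\le2r\,q(u)\int_{-r}^r\frac{f'^2}f(u-v)\,dv.$$
Therefore
$$\int\frac{f(u-h)^2}{q(u)}\,du=1+\int\frac{(f(u-h)-q(u))^2}{q(u)}\,du\le1+4r^2\int\frac{f'^2}f.$$
Taking the product over the coordinates proves (2). $\square$

### A.2. Proof of Lemma 3.3

Fix rounded points $w^\circ,x^\circ,a^\circ$, and hence $h$. Put
$$Z(\zeta,\eta)=\hat{\mathcal B}_t(F)(a^\circ+\zeta,\eta)-F(0).$$
Then $|Z(\zeta,\eta)-\ell_t(\zeta,0,\eta)|\le4D$, so $Z$ has $L^2$ norm at most $5D$ under the true law $P$ of the noise. By law invariance and quantile coupling, $\mathcal R$ is $\kappa$-Lipschitz for the Wasserstein distance $\mathcal W_1$.

*Bias.* Given the set $I$, the accepted pairs $(u^i-h,\eta^i)$ are independent. Their common law is $P'=\chi P/(1-\beta)$, where
$$\chi(\zeta,\eta)=\min\Big\{1,\frac{Wq_{t,\theta}(\zeta+h)}{p_t(\zeta)}\Big\}\,\mathbf 1_{\{|\ell_t(\zeta,0,\eta)|\le KD\}},\qquad\beta=\mathbb E_P[1-\chi].$$
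Markov's inequality, (2) and Assumption 1 give $\beta\le2/K^2\le1/2$. The laws $P$ and $P'$ share the part $\chi P$. The $\mathcal W_1$ distance between the two laws of $Z$ is therefore at most
$$\beta\,\mathbb E_{P'}|Z|+\mathbb E_P[(1-\chi)|Z|]\le5D\big(2\beta+\sqrt\beta\big)\le22D/K.$$

*Fluctuation.* Each index is accepted with probability $(1-\beta)/W\ge1/(2W)$. By Chernoff's bound, $|I|\ge N/(4W)$ except with probability at most $\exp(-N/(16W))$.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that an empirical distribution function based on $j$ independent samples has uniform error greater than $r$ with probability at most $2e^{-2jr^2}$. We use it with $r=K^{-2}$. Under $P'$, the variable $Z$ lies in an interval of length $4KD$. Its empirical law is thus within $\mathcal W_1$ distance $4D/K$ of its law under $P'$, except with total probability at most $3\exp(-N/(2WK^4))$.

*Uniformity.* By (3), a union bound over the at most $M^3$ rounded triples gives failure probability at most $\alpha/(2T)$. Outside this event, the error in the risk is at most $26\kappa D/K=0.26\,\delta$. Undoing the roundings moves each argument by at most $0.3\,\delta$. Since $\hat{\mathcal B}_t(F)(\cdot,\eta)$ is 1-Lipschitz, (5) follows. $\square$

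### A.3. Proof of Lemma 3.5

Extended by zero, $\psi$ is of class $C^2$, with $|\psi'|\le8$, $\int|\psi'|\le5$ and $\int|\psi''|\le40$. Let $\Psi(b)=\prod_j\psi(b_j)$. For a bounded Borel function $E$, extended by zero outside $X$, the function
$$x\mapsto\mathbb E\big[E((1-s)x+s\boldsymbol b)\big]=s^{-n}\int E(y)\,\Psi\Big(\frac{y-(1-s)x}s\Big)dy$$
is of class $C^2$. Its first and second partial derivatives are bounded by $40\|E\|_\infty/s$ and $40\|E\|_\infty/s^2$ respectively.

Take $E=U-H$. The gradient of this function has norm at most $s^2$, and its Hessian has norm at most $s/D$. Adding $\frac s{2D}|x|^2$ gives a convex function that is $(s^2+s)$-Lipschitz on $X$. The remaining part of $\mathcal SU$ is $\mathbb E[H((1-s)x+s\boldsymbol b)]$, which is convex and 1-Lipschitz. Hence $\mathcal SU$ is convex and 2-Lipschitz.

To build the oracle, put $Y(b)=U((1-s)x+sb)-U(0)$, so that $|Y|\le2D$. Then
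$$\mathcal SU(x)=U(0)+\frac s{2D}|x|^2+\int Y\Psi,\qquad\partial_j\mathcal SU(x)=\frac sDx_j-\frac{1-s}s\int Y\,\partial_j\Psi.$$
The last integral is the expectation of $Y(b)\psi'(b_j)$, with $b_j$ uniform and the other coordinates distributed with density $\psi$. We thus have to estimate $n+1$ expectations of variables bounded by $16D/s$.

By Hoeffding's inequality and a union bound,
$$c\Big(\frac{nD^2}{s\delta}\Big)^2\ln\frac{4T(n+1)M}\alpha$$
samples for each expectation suffice to estimate all of them within $\delta/(10nD)$ at all rounded points, with probability at least $1-\alpha/(2T)$.

Let $\mathsf C[y]$ be the estimated tangent at $y^\circ$. Its slope is at most 3, and on $X$ it differs from the exact tangent by at most $\delta/5$. The exact tangent lies below $\mathcal SU$, and at $y$ it is within $4|y-y^\circ|\le2\delta/5$ of $\mathcal SU(y)$. Thus $\mathsf C$ is $\delta$-accurate. $\square$
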